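# Robust Distributed Subspace Clustering: Sharp Thresholds at 2k and 3k Flats

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider fitting $k$ flats to $n$ arbitrary points of $\mathbb{R}^d$ that are stored redundantly on $m$ machines, some of which are faulty. Two features are wanted from such a system: every machine sends a single short message, and a constant fraction of random stragglers is tolerated with low redundancy, however large $m$ is. For $k$-median and $k$-means, both can be had with $k$ centers. We show that for subspace clustering each feature costs $k$ additional flats, and that the two costs add. A cost within $1+\epsilon$ of the optimum for $k$ flats is achievable with $2k$ flats under either requirement, and with $3k$ flats under both. The messages have $\mathrm{poly}(k,d,1/\epsilon)\log n$ points and the redundancy is $O(\log(kd/\epsilon))$. These schemes use no coresets and apply to every nonnegative loss of bounded VC dimension. Conversely, any finite approximation factor requires $2k-1$ flats under the first requirement, $2k-O(\log k)$ under the second, and $3k-O(\log k)$ under both.**

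## I. Introduction

The $(r,k)$-subspace clustering problem, also called projective clustering, asks for $k$ flats of dimension $r$ that minimize the sum of squared distances from the data points to their nearest flats. It contains $k$-means ($r=0$) and principal component analysis ($k=1$).

Bulusu, Gandikota, Mazumdar, Rawat and Varshney [1], extending [2], study clustering when the data is spread over $m$ unreliable machines. Each point is assigned to several machines, each machine sends one summary, and a fusion center (FC) combines the summaries that arrive. Their framework covers $k$-median, $k$-means and subspace clustering. It leaves two basic questions.

**Short Messages:** For subspace clustering, the summaries in [1] are coresets. Small coresets exist for point centers and for a single flat, but not for several flats and arbitrary real data [3]. Can some other summary do the job? We call a message *short* if its size is polynomial in $k$, $d$, $1/\epsilon$ and $\log n$.

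**Low Redundancy:** When each machine straggles independently with constant probability, the constructions in [1] store every point $\Theta(\log m)$ times, so that every point survives. Is this needed? We call the redundancy *low* if it is polynomial in $k$, $d$ and $1/\epsilon$, for all $n$ and $m$. With low redundancy and large $m$, some points are lost, and the output must also fit these unseen points.

We answer both questions by determining, up to lower-order terms, how many flats the FC must be allowed to output.

### A. Our Results

Throughout, the cost of the output is compared with OPT, the optimal cost of $k$ flats on the entire dataset. No point is discarded as an outlier. Table I summarizes the results.

| | Redundancy $O(\log m)$ | Low redundancy |
|---|---|---|
| Unrestricted messages | $k$ (trivial) | $2k$ suffice (Thm IV.3); $2k-O(\log k)$ needed (Thm VI.7) |
| One short message | $2k$ suffice (Thm IV.1); $2k-1$ needed (Thm VI.3) | $3k$ suffice (Thm IV.4); $3k-O(\log k)$ needed (Thm VI.8) |

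TABLE I: Number of output flats under random stragglers. The upper bounds give cost $(1+\epsilon)\mathrm{OPT}$ for all $r$ and $d$. The lower bounds hold for every finite approximation factor, with suitable $r<d=O(k\log k)$.

- We give a one-round scheme with short messages that outputs $2k$ flats. It also tolerates $t$ adversarial stragglers or Byzantines with redundancy $O(t+1)$. The FC holds no data.
- We show that redundancy $O(\log(kd/\epsilon))$ suffices against a constant fraction of random stragglers. The output has $2k$ flats, or $3k$ flats if the messages must be short.
- We prove that all three counts are tight up to the terms in Table I. The transitions are abrupt. With $2k-2$ flats, a one-round scheme must send $\Omega(n)$ bits for fixed $k$. With $2k-4j-9$ flats, the redundancy must be $2^j/\mathrm{poly}(k)$ or more.
- For $k$-median and $k$-means, we observe that redundancy $O(\log(k/\epsilon))$ and one round suffice without additional centers.

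### B. Comparison with Previous Works

Har-Peled [3] showed that covering points by two slabs in $\mathbb{R}^3$ admits no small coreset. Coresets for several flats are known for integer points of magnitude at most $\Delta$ [4]–[7]. For example, the size in [7] is $(8r^3\log(d\Delta))^{O(rk)}\log n$. These can be used in the algorithm of [1], but they are exponential in $k$ and give nothing for arbitrary real data. Distributed PCA [8] lowers the dimension but not the number of points. The general bicriteria method of Feldman and Langberg [9] returns $O(k\log n)$ flats after $O(\log n)$ adaptive stages. Recent communication-optimal protocols [10] concern point centers and reliable machines, and fault tolerant coresets [11] need bounded total sensitivity. We know of no earlier lower bound that locates the thresholds in Table I.

Several ingredients come from earlier work.

- Grouping the machines is the fractional repetition code of [12], also used in [1]. Voting within groups is from [13].
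- Solving a sample and then collecting the badly fitted points goes back to Clarkson [14] and underlies [9].
- Lemma IV.2 adapts an argument of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [15], who showed that two independently trained classifiers rarely err on the same point. We need it for unbounded losses on a fixed dataset.
- In the lower bounds, the exponentially spaced scales follow [3]. Lemma VI.4 builds a robust form of the hollow stars of [16], by a recursion in the spirit of Davenport and Heintz [17]. Lemma VI.2 is a version of the index bound [18].

### C. Outline and Notation

Section II gives the model and Section III the data assignment. Sections IV and V treat stragglers and Byzantines. Section VI contains the lower bounds. Deferred proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. Datasets are indexed, so repeated points count as distinct elements.

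## II. System Model

The dataset $P$ has $n\ge m$ points in $\mathbb{R}^d$. A *solution* is a set of $k$ flats of dimension $r<d$. For any set $C$ of flats, let $f(x,C)$ be the squared distance from $x$ to the nearest flat of $C$, and let $\mathrm{cost}(S,C)=\sum_{x\in S}f(x,C)$. Let $\mathrm{OPT}(S)$ be the least cost of a solution on $S$, and let $\mathrm{OPT}=\mathrm{OPT}(P)$.

A scheme draws an assignment matrix $A\in\{0,1\}^{m\times n}$ independently of the data. It has *redundancy* $\rho\ge1$ if no machine receives more than $\rho n/m$ points. All parties know $A$ and share random bits. The FC holds no points. In a *one-round* scheme, each machine sends the FC one message computed from its own points.

**Problem Statement:** The FC must output a set $\hat C$ of at most $K$ flats of dimension $r$ such that $\mathrm{cost}(P,\hat C)$ is within a given factor of OPT. We seek the smallest $K$ for which this is possible.

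A straggler never answers, and a Byzantine answers arbitrarily. We use the two fault models of [1].

► *Adversarial Fault Model:* At most $t$ machines are faulty. They may be chosen with knowledge of the data and all random bits.

► *Random Fault Model:* Each machine is faulty independently with a fixed probability $p\in(0,1)$.

### A. Preliminaries

**Definition II.1** (Dimension of the loss). Let $D\ge1$ bound the VC dimension of the family of *level sets* $\{x: f(x,C)>\tau\}$, where $C$ is a solution and $\tau\in\mathbb{R}$.

By Sauer's lemma, the level sets cut out at most $(y+1)^D$ subsets of any $y$ points. For flats, a level set is an intersection of $k$ sets defined by quadratic inequalities, so $D=O(kd^2\log(2k))$ [19].

**Definition II.2** ($\alpha$-solver). Given a set $S$ and an integer $z\ge0$, an $\alpha$-solver deterministically returns a solution that minimizes, within a factor $\alpha$, the cost of $S$ after its $z$ largest losses are removed. The default is $z=0$.

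As in [1], the solver is a black box, and an exact solver has $\alpha=1$. Apart from Section IV-D, our upper bounds use only these two definitions and $f\ge0$. They therefore hold for any nonnegative loss, with $f(x,C\cup C')=\min\{f(x,C),f(x,C')\}$.

## III. Data Assignment

In Sections III–V, let $\epsilon,\delta\in(0,1/10]$ and $n\ge3m\ln(2m/\delta)$. Divide the machines into $g=m/s$ groups of size $s\le m$. We assume that $s$ divides $m$; otherwise a few machines stay idle, which at most doubles the redundancy. The assignment has two independent parts.

1. Each point picks a group uniformly and independently, and is given to every machine of that group.
2. Each point joins a *common sample* $Q$ independently with probability $1/g$. Every machine receives $Q$.

By the Chernoff bound, with probability at least $1-\delta$ no machine receives more than $4n/g$ points, which is redundancy $4s$. Excess points are dropped. We analyze the scheme without dropping and add $\delta$ to its failure probability.

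A solution $C$ orders $P$ by decreasing loss, with ties broken by index. A *prefix* of $C$ is an initial segment of this order. For a large absolute constant $c_0$, put
$$z=\lceil c_0D\epsilon^{-2}\ln(n/\delta)\rceil,\qquad u=gz .$$

**Property III.1** (Prefix approximation). Every prefix $R$ of every solution satisfies
$$\big|\,g|R\cap Q|-|R|\,\big|\le\epsilon\max\{|R|,u\}. \tag{1}$$

**Lemma III.1.** *Property III.1 holds with probability at least $1-\delta$.*

*Proof.* A prefix is determined by two level sets on $P$ and one index, so there are at most $(n+1)^{2D+1}$ prefixes. By the Chernoff bound, each violates (1) with probability at most $2e^{-\epsilon^2z/3}$. Take a union bound. □

Let $C_0$ be the output of the solver on $(Q,z)$. Let $Z$ be the shortest prefix of $C_0$ that contains $\lceil(1+3\epsilon)z\rceil$ points of $Q$, or $Z=P$ if there is none. Every machine can compute $C_0$ and decide which of its points lie in $Z$, without communication. The next lemma shows that only $Z$ remains to be clustered.

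**Lemma III.2.** *If Property III.1 holds, then $|Z|\le2u$ and*
$$\mathrm{cost}(P\setminus Z,C_0)+\alpha\,\mathrm{OPT}(Z)\le\alpha(1+8\epsilon)\,\mathrm{OPT}.$$

The proof is in Appendix A.

## IV. Straggler Resilient Clustering

A group is *dead* if all its machines straggle. A point is *lost* if the group it picked is dead.

### A. Short Messages and $2k$ Flats

**Algorithm 1** One-round subspace clustering

1. Assign the data as in Section III.
2. Each machine computes $C_0$. It sends $C_0$ and the points of $Z$ that picked its group, up to $4z$ of them.
3. The FC runs the solver on the set of received points and obtains $C_1$.
4. **Return** $C_0\cup C_1$.

**Theorem IV.1.** *Take $s=t+1$ for adversarial stragglers, or $s=\lceil\log(m/\delta)/\log(1/p)\rceil$ for random stragglers. With probability at least $1-4\delta$, Algorithm 1 returns $2k$ flats of cost at most $\alpha(1+8\epsilon)\mathrm{OPT}$. Each message consists of $k$ flats and $O(D\epsilon^{-2}\log(n/\delta))$ points.*

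*Proof.* Fix $Q$ with Property III.1. The number of points of $Z$ in a group is binomial with mean at most $2z$. Hence some group has more than $4z$ of them with probability at most $ge^{-2z/3}\le\delta$.

No group is dead in the adversarial model. In the random model, some group is dead with probability at most $gp^s\le\delta$. Outside these events the FC receives $C_0$ and exactly the set $Z$. The cost of the output is then at most $\mathrm{cost}(P\setminus Z,C_0)+\mathrm{cost}(Z,C_1)$, and Lemma III.2 applies. □

### B. Low Redundancy and $2k$ Flats

If $s$ does not grow with $m$, a constant fraction of the points is lost. A solution that is optimal on the remaining points can be arbitrarily bad on a lost one. We show that two independently computed solutions are unlikely to be bad on the same point. For a small absolute constant $c_1$, put
$$\eta_0=c_1\delta\min\Big\{\epsilon,\ \frac1{D\ln(D/\delta)}\Big\}.$$

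**Lemma IV.2.** *Let $Z$ be any finite dataset and let $\eta\le\eta_0$. Let $S_1,S_2$ be independent subsets of $Z$, each containing every point independently with probability $1-\eta$. Let $C_i$ be the output of the solver on $S_i$. With probability at least $1-\delta$,*
$$\mathrm{cost}(Z,C_1\cup C_2)\le\alpha(1+\epsilon)\,\mathrm{OPT}(Z).$$

*Proof.* We may assume $0<\eta\le1/10$. Put $X=\sum_{x\in Z\setminus S_1}f(x,C_1\cup C_2)$. Since $\mathrm{cost}(S_1,C_1)\le\alpha\mathrm{OPT}(Z)$, it suffices to bound $X$. Fix $\tau>0$ and define
$$a_x=\Pr[x\notin S_1,\ f(x,C_1)>\tau],\quad b_x=\Pr[x\in S_1,\ f(x,C_1)>\tau],\quad e_x=(a_x-3\eta b_x)_+ .$$
Note that $e_x\le a_x\le\eta$.

We first bound $\sum_xe_x^2$. For any fixed $R\subseteq Z$,
$$\mathbb{E}\exp\big(|R\setminus S_1|-3\eta|R\cap S_1|\big)=\big(\eta e+(1-\eta)e^{-3\eta}\big)^{|R|}\le1 .$$
Fix $Y\subseteq Z$ with $|Y|=y$. The random set $\{x\in Y:f(x,C_1)>\tau\}$ is one of at most $(y+1)^D$ fixed sets. Summing the last bound over these sets and using Jensen's inequality gives
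$$\sum_{x\in Y}(a_x-3\eta b_x)\le D\ln(y+1).$$
So the $y$ largest of the numbers $e_x$ sum to at most $D\ln(y+1)$, and the $y$-th largest is at most $D\ln(y+1)/y$. With $y_0=\lceil(D/\eta)\ln(D/\eta)\rceil$, we get
$$\sum_xe_x^2\le\eta D\ln(y_0+1)+\sum_{y>y_0}\frac{D^2\ln^2(y+1)}{y^2}=O\big(\eta D\ln(D/\eta)\big). \tag{2}$$
This bound does not depend on $|Z|$ or $\tau$.

The solution $C_2$ is independent of $S_1$ and has the same law as $C_1$. Therefore
$$\Pr[x\notin S_1,\ f(x,C_1\cup C_2)>\tau]=a_x(a_x+b_x)\le2e_x^2+3\eta b_x, \tag{3}$$
where we used $a_xb_x\le\eta b_x$ and $a_x^2\le2e_x^2+18\eta^2b_x$. Also,
$$\int_0^\infty\sum_xb_x\,d\tau=\mathbb{E}\,\mathrm{cost}(S_1,C_1)\le\alpha\mathrm{OPT}(Z).$$

Let $\tau_0>0$. If $X\ge\tau_0$, the sum defining $X$ is still at least $\tau_0$ after each term is capped at $\tau_0$. We apply Markov's inequality to the capped sum and integrate (3) over $\tau\in(0,\tau_0)$. With (2), this gives
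$$\Pr[X\ge\tau_0]\le O\big(\eta D\ln(D/\eta)\big)+\frac{3\eta\,\alpha\mathrm{OPT}(Z)}{\tau_0}.$$
Take $\tau_0=\epsilon\alpha\mathrm{OPT}(Z)$, or let $\tau_0\to0$ if $\mathrm{OPT}(Z)=0$. For small $c_1$, the right side is at most $\delta$. □

The FC can produce two such samples from the points it receives.

**Algorithm 2** Clustering a partly lost set $Z$

1. Let $q$ be the fraction of dead groups, and put $\eta=\sqrt q$.
2. Place each received point, independently, in $S_1$ only with probability $\eta/(1+\eta)$, in $S_2$ only with the same probability, and in both otherwise.
3. **Return** $C_1\cup C_2$, where $C_i$ is the output of the solver on $S_i$.

For the next two theorems, take
$$s=\Big\lceil\frac{\log(1/(\delta\eta_0^2))}{\log(1/p)}\Big\rceil=O\Big(1+\frac{\log(D/(\epsilon\delta))}{\log(1/p)}\Big). \tag{4}$$

**Theorem IV.3.** *Let every machine send all the points that picked its group, and run Algorithm 2 with $Z=P$. Under random stragglers, with probability at least $1-3\delta$, the output consists of $2k$ flats of cost at most $\alpha(1+\epsilon)\mathrm{OPT}$.*

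*Proof.* Since $\mathbb{E}q=p^s\le\delta\eta_0^2$, we have $\eta\le\eta_0$ with probability at least $1-\delta$. Condition on a set of dead groups for which this holds.

Each point is now lost independently with probability $\eta^2$. It lies in $S_1$ only with probability $(1-\eta^2)\eta/(1+\eta)=\eta(1-\eta)$, and likewise for $S_2$. It lies in both with probability $(1-\eta)^2$. This is the joint law required by Lemma IV.2. □

### C. Short Messages, Low Redundancy and $3k$ Flats

**Theorem IV.4.** *Run Steps 1–2 of Algorithm 1 with $s$ as in (4), apply Algorithm 2 to the received points, and return $C_0\cup C_1\cup C_2$. Under random stragglers, with probability at least $1-5\delta$, these $3k$ flats have cost at most $\alpha(1+10\epsilon)\mathrm{OPT}$. The messages are as in Theorem IV.1.*

*Proof.* Fix $Q$ with Property III.1. This fixes $C_0$ and $Z$, while the groups picked by the points remain independent and uniform. Suppose first that messages are not limited to $4z$ points. The proof of Theorem IV.3 then applies to $Z$, so with probability at least $1-2\delta$,
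$$\mathrm{cost}(Z,C_1\cup C_2)\le\alpha(1+\epsilon)\mathrm{OPT}(Z).$$
By Lemma III.2, the total cost is at most $\alpha(1+\epsilon)(1+8\epsilon)\mathrm{OPT}\le\alpha(1+10\epsilon)\mathrm{OPT}$. Property III.1, the message limit and the load limit each add at most $\delta$ to the failure probability. □

### D. $k$-median and $k$-means

Point centers need no such increase.

**Theorem IV.5.** *Consider $k$-median or $k$-means under random stragglers, with $s=\lceil\log(c_2k/(\epsilon\delta))/\log(1/p)\rceil$ for an absolute constant $c_2$. Take one $\epsilon$-coreset of the points of each live group. With probability at least $1-\delta$, their union is a $2\epsilon$-coreset of $P$.*

*Proof.* The sensitivity of $x$ is the supremum of $f(x,C)/\mathrm{cost}(P,C)$ over solutions of positive cost. For both problems, the sensitivities sum to $O(k)$ [20]. Each point is lost with probability $p^s$. By Markov's inequality, the lost points have total sensitivity at most $\epsilon$ with probability at least $1-\delta$. They then carry at most an $\epsilon$ fraction of the cost of every solution. □

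## V. Byzantine Resilient Clustering

In Algorithm 1, all honest machines of a group send the same message. The FC can therefore keep the majority message of each group.

**Theorem V.1.** *With this rule, the conclusion of Theorem IV.1 holds against $t$ adversarial Byzantines if $s=2t+1$. It holds against random Byzantines with $p<1/2$ if $s=\lceil2\ln(m/\delta)/(1-2p)^2\rceil$.*

*Proof.* In the first case every group has an honest majority. In the second case, Hoeffding's inequality shows that this fails with probability at most $ge^{-s(1-2p)^2/2}\le\delta$. Given honest majorities, the FC obtains the messages of the fault-free execution. □

## VI. Lower Bounds

Fix any finite $\alpha\ge1$, which may depend on all other parameters. A scheme *succeeds with $K$ flats* if, on every dataset, with probability at least $2/3$ it outputs at most $K$ flats of cost at most $\alpha\mathrm{OPT}$. Computation is unrestricted. All our instances have $r=d-1$, so the flats are hyperplanes.

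### A. Encoding Constraints as Points

A *box* in $\mathbb{R}^J$ is a product of intervals $[o_i-\ell_i,o_i+\ell_i]$ with $|o_i|\le1$ and $0<\ell_i\le1$. For a parameter $\Lambda\ge1$, its *dilate* has the same center and half-widths $\Lambda\ell_i$. A box specified on only some coordinates has the interval $[-1,1]$ in the others.

A *constraint* of *width* $w\le k$ is a list of boxes, written $B_1\vee\dots\vee B_w$. A vector $\theta$ *satisfies* it if $\theta$ lies in the interior of some $B_i$. It satisfies it *loosely* if it lies in the dilate of some $B_i$.

A *choice* is a finite set $\Theta\subseteq[k]\times\mathbb{R}^J$. If $(v,\theta)\in\Theta$, we call $\theta$ a *value* of the *variable* $v$. A choice *meets* $B_1\vee\dots\vee B_w$ if, for all distinct $v_1,\dots,v_w\in[k]$, some $v_i$ has a value in the dilate of $B_i$. The *trivial* constraint is the single box $[-1,1]^J$. A choice that meets it gives every variable a value.

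**Lemma VI.1.** *Fix $k\le K$, $J$, $n$ and $\alpha$. Put $d=k(J+1)$ and $N=dK+1$. There exist*

- *a number $\Lambda\ge1$,*
- *an encoding of every constraint of width $w$ by $k(k-1)\cdots(k-w+1)N$ points of $\mathbb{R}^d$, and*
- *a decoding of every set of at most $K$ hyperplanes into a choice of size at most $K$,*

*with the following property. Let $P$ consist of the encodings of some constraints, padded to $n$ points with copies of the origin. If one vector satisfies all these constraints, then every set of at most $K$ hyperplanes of cost at most $\alpha\mathrm{OPT}$ decodes to a choice that meets all of them.*

The proof is in Appendix B. From now on we describe a dataset by its constraints, and identify the output of the FC with its decoding.

Our basic gadget is a *register* $R$ with values in $[L]$. It occupies two coordinates and stores $a\in[L]$ as $(\lambda^a,\lambda^{L+1-a})$, where $\lambda=1/(8\Lambda)$. We use three kinds of boxes.

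- $[R=a]$ is centered at the stored pair and has half-widths $\lambda^{L+1}$.
- $[R>a]$ confines the first coordinate to $[-2\lambda^{a+1},2\lambda^{a+1}]$.
- $[R<a]$ confines the second coordinate to $[-2\lambda^{L+2-a},2\lambda^{L+2-a}]$.

A stored value lies in the interior of every box whose label is true of it. In the dilate of $[R=a]$, both coordinates are within a factor $1\pm1/8$ of the stored pair. This dilate is therefore disjoint from the dilates of $[R>a]$, of $[R<a]$, and of $[R=a']$ for $a'\ne a$. We abbreviate $[R>a]\vee[R<a]$ to $[R\ne a]$, which has width two.

### B. Short Messages Require $2k-1$ Flats

The next lemma says that a machine cannot tell which of its points matter, even when the assignments overlap.

**Lemma VI.2.** *Let $\omega_1,\dots,\omega_L$ be independent uniform symbols from an alphabet of size $W$, and let $a^*\in[L]$ be uniform and independent of them. Suppose that the dataset consists of the following, in uniformly random order:*

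- *$L$ blocks of $G$ points, where block $a$ depends only on $\omega_a$;*
- *$G'$ pointer points, which depend only on $a^*$ and on further independent randomness;*
- *some fixed points.*

*Suppose that each machine of a one-round scheme with redundancy $\rho$ sends $\beta$ bits. If the FC is told $a^*$ and lists at most $\ell$ symbols, then the list contains $\omega_{a^*}$ with probability at most*
$$\frac{GG'\rho^2}{m}+\frac{\ell}{W}+\sqrt{\frac{m\beta}{L}} .$$

The proof is in Appendix C.

**Theorem VI.3.** *There is an absolute constant $c>0$ such that the following holds. Let $k\ge2$, $d=3k$ and $\rho\le c\sqrt m/k^4$. Every one-round scheme with redundancy $\rho$ that succeeds with $2k-2$ flats, using $\beta$-bit messages, has $m\beta=\Omega(n/k^4)$. This holds even if no machine is faulty.*

*Proof.* Take $J=2$ and one register with values in $[2L]$. The dataset consists of

- the trivial constraint,
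- for each $a\in[L]$, the block $[R\ne2a-\omega_a]$, where $\omega_a\in\{0,1\}$, and
- the pointer $[R=2a^*-1]\vee[R=2a^*]$.

Here $G=G'=k(k-1)N=O(k^4)$, and we take $L=\lfloor n/G\rfloor-2$. For small $c$ we have $G^2\rho^2/m\le1/12$, and hence $L=\Omega(n/k^4)$. The element of $\{2a^*-1,2a^*\}$ other than $2a^*-\omega_{a^*}$ satisfies all the constraints, so Lemma VI.1 applies.

A successful output gives every variable a value and has size at most $2k-2$. So two variables have exactly one value each, say $\theta$ and $\theta'$. Apply the pointer constraint to these two variables in both orders. Writing $E_1$ and $E_2$ for its two disjoint dilates, we obtain
$$(\theta\in E_1\text{ or }\theta'\in E_2)\quad\text{and}\quad(\theta'\in E_1\text{ or }\theta\in E_2).$$
Thus $\theta$ and $\theta'$ lie in the dilate of the same box $[R=e]$, where $e\in\{2a^*-1,2a^*\}$. The output then fails to meet $[R\ne e]$, so $e\ne2a^*-\omega_{a^*}$.

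Hence the output and $a^*$ determine $\omega_{a^*}$. Lemma VI.2 with $\ell=1$ and $W=2$ gives $2/3\le1/12+1/2+\sqrt{m\beta/L}$. □

In particular, for $k\ge2$, no summary of $o(n/m)$ bits can replace the coresets in the subspace clustering algorithm of [1], at any redundancy in this range.

### C. Low Redundancy Requires $2k-O(\log k)$ Flats

We need a narrow system of constraints that is unsatisfiable, but becomes satisfiable when any one of very many constraints is removed.

**Lemma VI.4.** *Let $j\ge1$, $\Lambda\ge1$ and $h=2^{2^j}$. There is a family $\mathcal T$ of at most $9^{2^j}$ constraints in $\mathbb{R}^{4j+1}$, each of width at most $2j+5$. It contains the trivial constraint and $h$ constraints $F_1,\dots,F_h$ of width exactly four, and it has two properties.*

1. *For each $b\in[h]$, some vector $\theta_b$ satisfies $\mathcal T\setminus\{F_b\}$.*
2. *No vector loosely satisfies all of $\mathcal T$.*

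The proof is in Appendix D. The system remains unsatisfiable when almost $k$ additional values are allowed.

**Lemma VI.5.** *A choice of size at most $2k-4j-9$ meets $\mathcal T\setminus\{F_b\}$ for at most one $b$.*

*Proof.* Otherwise the choice meets all of $\mathcal T$. Put $w=2j+5$. Every variable has a value, so at least $4j+9=2w-1$ variables have exactly one. Fix $2w-1$ of them, and let $\theta$ be the coordinatewise median of their values.

Consider a constraint of $\mathcal T$. Suppose that each of its dilates misses the values of at least $w$ of these variables. We could then greedily pick a distinct missed variable for each box, and the constraint would not be met. So some dilate contains at least $w$ of the $2w-1$ values. As it is a product of intervals, it contains $\theta$. Thus $\theta$ loosely satisfies $\mathcal T$, which contradicts Lemma VI.4. □

Say that a point *survives* if some non-straggler holds it.

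**Lemma VI.6.** *Suppose that the dataset is in uniformly random order and contains $H$ disjoint blocks of $G$ points, where $16\rho^2GH\le m$. Under random stragglers, the probability that every block has a surviving point is at most $\exp(-H(p^{2\rho}/4)^G)$.*

The proof is in Appendix E. In the next two theorems, $c_3$ is a large absolute constant, and $c_p\in(0,1]$ is a small constant depending only on $p$.

**Theorem VI.7.** *Let $j\ge1$, $k\le K\le2k-4j-9$, $d=k(4j+2)$ and $m\ge2^{c_32^j}$. Every scheme that succeeds with $K$ flats under random stragglers has redundancy $\rho\ge c_p2^j/k^7$. This holds for any amount of communication and any number of rounds.*

*Proof.* Suppose that $\rho<c_p2^j/k^7$. Since $\rho\ge1$, both $\rho$ and $k^7$ are less than $2^j$. Each $F_b$ is encoded by a block of the same size $G=O(k^7)$. The total number of points encoding $\mathcal T$, and also $16\rho^2Gh$, is $2^{O(2^j)}$ and hence at most $m$.

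Draw $b\in[h]$ uniformly, and let the dataset be $\mathcal T\setminus\{F_b\}$ in uniformly random order. By Lemmas VI.1, VI.4 and VI.5, a successful output determines $b$. We bound the probability that any rule does so.

Give the points distinct labels that identify their constraints. Reveal to the FC the stragglers and the labeled point at every surviving position. Let $I$ be the set of indices $b'$ such that no point of $F_{b'}$ is revealed. This view has the same probability under every $b'\in I$, and probability zero under the other indices. So $b$ is uniform on $I$ given the view.

If one of the $h-1$ blocks that are present has no surviving point, then $|I|\ge2$. For small $c_p$ we have $(p^{2\rho}/4)^G\ge h^{-1/4}$. Lemma VI.6 now gives
$$\Pr[b\text{ is identified}]\le\frac12+\frac12\exp\big(-(h-1)h^{-1/4}\big)\le\frac{13}{24}. \tag{5}$$
This is less than $2/3$, a contradiction. □

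### D. Both Together Require $3k-O(\log k)$ Flats

One might hope that the same $k$ additional flats serve both purposes. To exclude this, we use the whole family $\mathcal T$ as the pointer.

**Theorem VI.8.** *Let $j\ge1$, $k\le K\le3k-4j-11$, $d=k(4j+5)$ and $m\ge2^{c_32^j}$. Every one-round scheme with $\beta$-bit messages that succeeds with $K$ flats under random stragglers satisfies*
$$\rho\ge c_p2^j/k^7\qquad\text{or}\qquad m\beta=\Omega(n/k^6).$$

*Proof.* Suppose that $\rho<c_p2^j/k^7$. We use $J=4j+4$ coordinates: those of $\mathcal T$, a register $R$ with values in $[L]$, and one coordinate $U$. Put $W=24K$. For $\omega\in[W]$, let $[U=\omega]$ be an interval centered at $\omega/(W+1)$, so short that the $W$ dilates are disjoint.

Draw $b\in[h]$, $a^*\in[L]$ and $\omega_1,\dots,\omega_L\in[W]$ independently and uniformly. The dataset, in random order, has two parts.

- Block $a$, for $a\in[L]$, is the constraint $[R>a]\vee[R<a]\vee[U=\omega_a]$.
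- The pointer is $\mathcal T\setminus\{F_b\}$, with every box $B$ replaced by $B\times[R=a^*]$.

A block has $G=O(k^6)$ points, and the pointer has $G'=2^{O(2^j)}$ points. Hence $GG'\rho^2/m\le1/24$, and we may take $L=\lfloor(n-G')/G\rfloor=\Omega(n/k^6)$. The vector with components $\theta_b$, $R=a^*$ and $U=\omega_{a^*}/(W+1)$ satisfies all the constraints. So a successful output $\Theta$ meets all of them.

Call a value *pinned* if its register coordinates lie in the dilate of $[R=a^*]$. There are two cases.

*Case 1: At most two variables have only pinned values.* At least $k-2$ elements of $\Theta$ are then not pinned. So at most $K-k+2\le2k-4j-9$ are pinned. Only pinned values lie in dilates of pointer boxes, so their projections to the coordinates of $\mathcal T$ form a choice that meets $\mathcal T\setminus\{F_b\}$. By Lemma VI.5, the output and $a^*$ determine $b$.

The proof of (5) applies after conditioning on $a^*$ and all the $\omega_a$, because each modified $F_b$ is again encoded by $O(k^7)$ points. Success in this case therefore has probability at most $13/24$.

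*Case 2: Three variables $v_1,v_2,v_3$ have only pinned values.* Apply block $a^*$ to these variables. No value of $v_1$ is in the dilate of $[R>a^*]$, and no value of $v_2$ is in the dilate of $[R<a^*]$. So $v_3$ has a value in the dilate of $[U=\omega_{a^*}]$.

List every symbol whose dilate contains a value of $\Theta$. This list has at most $K$ symbols and contains $\omega_{a^*}$. By Lemma VI.2, success in this case has probability at most $1/24+1/24+\sqrt{m\beta/L}$.

Adding the two cases gives $2/3\le15/24+\sqrt{m\beta/L}$, so $m\beta\ge L/576$. □

To obtain Table I, take $j$ to be a large multiple of $\log k$. Then $d=O(k\log k)$, and $c_p2^j/k^7$ exceeds any prescribed polynomial in $k$ and $d$ when $k$ is large.

*Remark 1* (Points and bits). The upper bounds count points and flats, while the lower bounds count bits. This difference does not cause the thresholds. For fixed $k$ and $j$, the hard instances use only $O(n)$ distinct points and $O(n)$ planted solutions. The proofs use only that the output has cost at most $\alpha nJ$, and the planted solution has cost at most $nJ$ (Appendix B). Our algorithms, with the solver restricted to the planted solutions, achieve such a bound with $O(\log n)$ bits per point and per solution.

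*Remark 2* (The logarithm is necessary). Suppose that $m\ge(k(r+1))^2$. Take $H=k(r+1)-1$ independent Gaussian points and pad with the origin, so that $\mathrm{OPT}=0$. A Gaussian point that does not survive almost surely lies on none of the output flats. Lemma VI.6 with $G=1$ shows that a successful scheme has $16\rho^2H>m$ or $Hp^{2\rho}\le4\ln(3/2)$. So $\rho=\Omega(\log(k(r+1)))$ for any finite number of output flats. For constant $\epsilon,\delta,p$, this matches Theorem IV.5, and it matches (4) when $d=\mathrm{poly}(k,r)$.

## VII. Conclusion

We determined the number of flats needed for robust distributed subspace clustering, up to an additive $O(\log k)$. One round of short messages costs $k$ additional flats, low redundancy costs $k$ additional flats, and the two together cost $2k$. At these counts a $(1+\epsilon)$-approximation is possible. Slightly below them, no finite approximation is.

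Our lower bounds use flats whose dimension grows with $k$, and points spread over many scales. The thresholds for a fixed $r$, or for integer data of small magnitude, are not determined here. We also leave open whether $2k-1$ flats suffice in one round, and whether the dependence on $d$ can be removed from (4).

## Appendix

Appendix A completes the upper bounds. Appendices B–E prove the lemmas used in Section VI.

### A. Proof of Lemma III.2

*Size of $Z$.* Since $\epsilon z\ge1$, we have $|Z\cap Q|\le(1+4\epsilon)z$. If $|Z|\ge u$, then (1) gives $(1-\epsilon)|Z|\le(1+4\epsilon)u$. So in all cases
$$|Z|\le(1+6\epsilon)u\le2u .$$
If $Z\ne P$, then $|Z\cap Q|\ge(1+3\epsilon)z$, and (1) gives
$$|Z|\ge\frac{1+3\epsilon}{1+\epsilon}\,u\ge\frac u{1-\epsilon}.$$

*Cost outside $Z$.* For a solution $C$, let $N_C(\tau)$ be the number of points of $P$ with loss greater than $\tau$. Let $\hat N_C(\tau)$ be $g$ times the corresponding number in $Q$. Define
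$$T_C(v)=\int_0^\infty(N_C(\tau)-v)_+\,d\tau,\qquad\hat T_C=\int_0^\infty(\hat N_C(\tau)-u)_+\,d\tau .$$
For an integer $v$, $T_C(v)$ is the cost of $P$ without its $v$ largest losses. Likewise, $\hat T_C$ is $g$ times the cost of $Q$ without its $z$ largest losses.

Put $v_0=(1-\epsilon)u$. Level sets are prefixes, so (1) applies to them. Considering $N_C\le u$ and $N_C>u$ separately, we obtain
$$(1-\epsilon)\Big(N_C-\frac u{1-\epsilon}\Big)_+\le(\hat N_C-u)_+\le(1+\epsilon)(N_C-v_0)_+ .$$
Let $C^*$ be optimal for $P$. If $Z\ne P$, then
$$\mathrm{cost}(P\setminus Z,C_0)=T_{C_0}(|Z|)\le\frac{\hat T_{C_0}}{1-\epsilon}\le\frac{\alpha\hat T_{C^*}}{1-\epsilon}\le\alpha\,\frac{1+\epsilon}{1-\epsilon}\,T_{C^*}(v_0). \tag{6}$$
If $Z=P$, the resulting bound is trivial.

*Cost inside $Z$.* We have
$$\mathrm{OPT}(Z)\le\mathrm{cost}(Z,C^*)\le\int_0^\infty\min\{N_{C^*},|Z|\}\,d\tau\le\frac{1+6\epsilon}{1-\epsilon}\int_0^\infty\min\{N_{C^*},v_0\}\,d\tau. \tag{7}$$
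The last integral equals $\mathrm{OPT}-T_{C^*}(v_0)$. Both $(1+\epsilon)/(1-\epsilon)$ and $(1+6\epsilon)/(1-\epsilon)$ are at most $1+8\epsilon$. Adding (6) to $\alpha$ times (7) proves the lemma. □

### B. Proof of Lemma VI.1

Fix a set $Y$ of $N$ points in the unit ball of $\mathbb{R}^d$, any $d+1$ of which are affinely independent. There is a number $\kappa\ge1$, depending only on $Y$, with the following property: if $\langle\mu,y\rangle$ lies in an interval of length $2\tau$ for $d+1$ points $y\in Y$, then $\|\mu\|\le\kappa\tau$. Put
$$\tau=\sqrt{\alpha nJ},\qquad\Lambda=2\sqrt k\,\kappa\tau,\qquad\sigma=\frac1{2\sqrt{kJ}\,(1+\kappa\tau)} .$$

*Encoding.* Write $\mathbb{R}^d$ as $k$ blocks $\mathbb{R}^{J+1}$, one for each variable. For a box $B$ with center $o$ and half-widths $\ell_i$, define a linear map of $\mathbb{R}^{J+1}$ by
$$M_B(\nu_0,\nu_1,\dots,\nu_J)=\Big(0,\ \frac{\nu_1/\sigma-o_1\nu_0}{\ell_1},\ \dots,\ \frac{\nu_J/\sigma-o_J\nu_0}{\ell_J}\Big).$$
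Consider a constraint $B_1\vee\dots\vee B_w$ and distinct variables $v_1,\dots,v_w$. Let $M$ be the block diagonal map that is $M_{B_i}$ on block $v_i$ and $\sigma^{-1}$ times the identity on every other block. The encoding consists of the points $M^{\mathsf T}y$, for all $y\in Y$ and all such tuples of variables.

*Decoding.* Given a hyperplane, take a unit normal $\nu$ and a block $v$ in which $\nu$ has the largest norm. Write this block as $(\nu_0,\dots,\nu_J)$. Its norm is at least $1/\sqrt k$. If $\nu_0\ne0$, give the variable $v$ the value $(\nu_1,\dots,\nu_J)/(\sigma\nu_0)$.

*The optimum is small.* Let $\theta$ satisfy all the constraints. For $v\in[k]$, let $H_v$ be the hyperplane through the origin whose normal is $(1,\sigma\theta)$ in block $v$ and zero elsewhere. If $\theta\in B_i$, then $\|M_{B_i}(1,\sigma\theta)\|\le\sqrt J$, so every point $M^{\mathsf T}y$ is within $\sqrt J$ of $H_{v_i}$. This *planted solution* shows that $\mathrm{OPT}\le nJ$.

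*A good output meets the constraints.* Suppose that at most $K$ hyperplanes have cost at most $\alpha nJ$. Every data point is then within $\tau$ of one of them. Fix a constraint and a tuple $v_1,\dots,v_w$, with its map $M$. Since $N=dK+1$, one hyperplane is within $\tau$ of $M^{\mathsf T}y$ for $d+1$ points $y\in Y$. Its unit normal therefore satisfies $\|M\nu\|\le\kappa\tau$.

Let $v$ be the block selected by the decoding. If $v$ were not among $v_1,\dots,v_w$, its norm would be at most $\sigma\kappa\tau<1/\sqrt k$, which is impossible. So $v$ is matched with a box $B$ of the constraint, and
$$|\nu_i/\sigma-o_i\nu_0|\le\ell_i\kappa\tau\qquad\text{for all }i\in[J]. \tag{8}$$
Hence $|\nu_i|\le\sigma(1+\kappa\tau)$, and $(\nu_1,\dots,\nu_J)$ has norm at most $1/(2\sqrt k)$. It follows that $|\nu_0|\ge1/(2\sqrt k)$. Dividing (8) by $|\nu_0|$ shows that the decoded value lies in the dilate of $B$. □

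### C. Proof of Lemma VI.2

Call a machine *informed* if it holds a pointer point. Let $T\subseteq[L]$ be the set of blocks that have a point on an informed machine. Two uniformly random distinct positions share a machine with probability at most $m(\rho/m)^2=\rho^2/m$. The positions are independent of $a^*$, so
$$\Pr[a^*\in T]\le GG'\rho^2/m .$$

Fix the assignment, the order, the stragglers, the symbols $\omega_a$ for $a\in T$, and all other randomness except $a^*$ and the remaining symbols. The messages of the informed machines now depend only on $a^*$. Let $\Pi$ denote the messages of the other machines. It has at most $m\beta$ bits and does not depend on $a^*$. Since the symbols are independent,
$$\sum_{a\notin T}I(\omega_a;\Pi)\le m\beta .$$

Given $a^*=a\notin T$, the list is a function of $\Pi$. If $\Pi$ and $\omega_a$ were independent, the list would contain $\omega_a$ with probability at most $\ell/W$. By Pinsker's inequality, the true probability is at most $\ell/W+\sqrt{I(\omega_a;\Pi)}$. Averaging over $a$ and applying the Cauchy–Schwarz inequality completes the proof. □

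### D. Proof of Lemma VI.4

Call $F_1,\dots,F_h$ the *final* constraints and the others *auxiliary*. We use induction from $j=0$, where the final constraints have width one.

For $j=0$, work in $\mathbb{R}$. The only auxiliary constraint is the trivial one. Let $F_1$ and $F_2$ be the intervals of half-width $1/(4\Lambda)$ centered at $1/2$ and $-1/2$. Both properties hold with $\theta_1=-1/2$ and $\theta_2=1/2$.

Suppose that level $j$ has been built, with $h$ final constraints. Choose $\xi\in(0,1)$ so small that, for each $b$, the map $\psi_b(y)=\theta_b+\xi y$ sends $[-1,1]^{4j+1}$ into the interior of every box whose interior contains $\theta_b$. The map $\psi_b$ sends boxes to boxes and commutes with dilation.

Add two registers $R_1,R_2$ with values in $[h]$. For all $b,b'\in[h]$ and all old auxiliary constraints $\Phi$, level $j+1$ contains:

1. $\Phi$;
2. $F_b\vee[R_1=b]$;
3. $[R_1\ne b]\vee\psi_b(\Phi)$;
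4. $[R_1\ne b]\vee\psi_b(F_{b'})\vee[R_2=b']$;
5. the new final constraint $F_{b,b'}=[R_1\ne b]\vee[R_2\ne b']$.

*Sizes.* There are $h^2$ new final constraints, each of width four. The dimension grows by four. Every width is at most $\max\{(2j+5)+2,\,7\}=2(j+1)+5$. If $T_j$ is the number of constraints at level $j$, then $T_{j+1}\le T_j+hT_j+h^2\le3T_j^2$. Since $T_0=3$, we get $3T_j\le9^{2^j}$.

*Property 1.* Let $\theta_{b,b'}$ have old coordinates $\psi_b(\theta_{b'})$, with $R_1=b$ and $R_2=b'$. By the choice of $\xi$, it satisfies every old constraint except possibly $F_b$. It therefore satisfies types 1 and 2.

A constraint of type 3 or 4 whose first index is not $b$ is satisfied through $R_1$. One whose first index is $b$ is satisfied because $\theta_{b'}$ satisfies every old constraint except $F_{b'}$, and $R_2=b'$. The registers also satisfy every new final constraint other than $F_{b,b'}$.

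*Property 2.* Suppose that $(y,R_1,R_2)$ loosely satisfies all the new constraints. By type 1 and the induction hypothesis, $y$ fails to loosely satisfy some $F_b$. By type 2, $R_1$ lies in the dilate of $[R_1=b]$, so $[R_1\ne b]$ is not loosely satisfied.

By type 3, $\psi_b^{-1}(y)$ loosely satisfies all the old auxiliary constraints. By the induction hypothesis again, it fails to loosely satisfy some $F_{b'}$. By type 4, $R_2$ lies in the dilate of $[R_2=b']$. Then $F_{b,b'}$ is not loosely satisfied, a contradiction. □

### E. Proof of Lemma VI.6

Fix the assignment. Call a position *light* if at most $2\rho$ machines hold it. At least $n/2$ positions are light.

Reveal the positions of the $GH$ points one at a time, block by block. Call a revealed position *fresh* if it is light and shares no machine with an earlier fresh position. For fresh positions only, also reveal which of their machines straggle.

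At any time, the earlier fresh positions involve at most $2\rho GH$ machines. These hold at most $2\rho^2GHn/m\le n/8$ positions. Also, at most $GH\le n/16$ positions have been used. So the next position is fresh with conditional probability at least $1/4$. If it is fresh, none of its machines has been examined, and all of them straggle with probability at least $p^{2\rho}$.

Thus, given the past, each block consists entirely of fresh positions that do not survive with probability at least $(p^{2\rho}/4)^G$. The probability that this happens for none of the $H$ blocks is at most $\exp(-H(p^{2\rho}/4)^G)$. □
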